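# THE LIMITING ACCURACY OF METHODS THAT PRESERVE DIXON'S AND POWELL'S THEOREMS UNDER INEXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nazareth redefined the search directions of the Broyden class so that the theorems of Dixon and Powell survive inexact line searches. We determine the cost in accuracy on strongly convex functions with Lipschitz gradient and large condition number $\kappa$, in unrestricted dimension. Suppose that the searches have relative tolerance $\sigma\le 1/(2\kappa)$, that they give sufficient decrease with a fixed constant $\alpha\le1/6$, and that the initial matrix is suitably scaled. Then the fraction of the initial optimality gap that is never removed has worst-case order exactly $\kappa^2\sigma^2\ln(1/(\kappa\sigma))$. On quadratics it is at most $\sigma^2$. The lower bound uses a single inexact search. It applies to every rule that starts in the usual direction and preserves both theorems.

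## 1. Introduction

Let $f$ belong to the class $\mathcal F(\mu,L)$ of $\mu$-strongly convex functions on $R^n$ with $L$-Lipschitz gradient, and put $\kappa=L/\mu$. We study its minimization by the variable metric updates of Broyden, 1970. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $\rho_k=1/s_k^Ty_k$ and $M_k=I-\rho_ks_ky_k^T$. The updates are

$$H_{k+1}=H_{k+1}^{BFGS}+\beta_kw_kw_k^T,\qquad w_k=M_kH_ky_k,\tag{1.1a}$$

$$H_{k+1}^{BFGS}=M_kH_kM_k^T+\rho_ks_ks_k^T .\tag{1.1b}$$

With exact searches along $-H_kg_k$, the parameters $\beta_k$ affect neither the points $x_k$ (Dixon, 1972) nor the matrices $H_k^{BFGS}$ (Powell, 1972), degenerate values excepted. Nazareth, 1982, 1986, obtained both conclusions for arbitrary step lengths by searching along

$$d_1=-H_1g_1,\qquad d_{k+1}=-w_k .\tag{1.2}$$

His theorem says that all members of the class generate one sequence. We ask how close that sequence comes to the minimum.

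A *run* consists of steps $s_k$ parallel to $d_k$, oriented so that $g_k^Ts_k<0$, which satisfy

$$f(x_{k+1})\le f(x_k)+\alpha g_k^Ts_k,\tag{1.3a}$$

$$|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k| .\tag{1.3b}$$

It is either infinite or ends where $g_k^Td_k=0$. The initial matrix is required to satisfy

$$H_1\succeq L^{-1}I,\qquad \ln\det(LH_1)\le\kappa,\tag{1.4}$$

as $H_1=L^{-1}I$ does. Put $\Delta_k=f(x_k)-\min f$ and $\Delta_\infty=\inf_k\Delta_k$. For fixed $\alpha\le1/6$, large $\kappa$ and $0<\sigma\le1/(2\kappa)$, we prove that the supremum of $\Delta_\infty/\Delta_1$ over all dimensions, functions and runs lies between two constant multiples of

$$\kappa^2\sigma^2\ln\frac1{\kappa\sigma}.$$

Earlier convergence theory treats exact searches (Powell, 1971) or the usual directions (Powell, 1976; Byrd, Nocedal and Yuan, 1987). With those directions BFGS converges under a fixed Wolfe tolerance, although DFP can fail for certain Wolfe constants (Liu et al., 2026). For (1.2) with inexact searches, the closest result is Nazareth's analysis of quadratics. We know of no earlier upper or lower bound on the limiting accuracy for general strongly convex functions.

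Our upper bound uses the potential of Byrd and Nocedal, 1989, in the manner of Jin, Jiang and Mokhtari, 2024. It also splits the gradient in a way that resembles the gradient prediction of Dixon, 1975. The example uses a factored BFGS update, as in Powell, 1987. Prescribing the iterates first and fitting a function afterwards follows Powell, 1984, Dai, 2002, and Mascarenhas, 2014.

## 2. Main Results

We first note that the directions (1.2) are forced.

**Lemma 2.1:** Suppose that a rule for choosing steps makes the points $x_k$ and the matrices $H_k^{BFGS}$ independent of the parameters. Then $s_{k+1}$ is parallel to $w_k$ whenever $w_k\ne0$.

**Proof:** With the points fixed, $\beta_k$ enters $H_{k+2}^{BFGS}$ through the term $\beta_k(M_{k+1}w_k)(M_{k+1}w_k)^T$. The kernel of $M_{k+1}$ is spanned by $s_{k+1}$. ∎

By Nazareth's theorem we may take $\beta_k=0$ from now on. Then $B_k=H_k^{-1}$ is positive definite and

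$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\rho_ky_ky_k^T.\tag{2.1}$$

Let $c_k$ be the vector of the form $g_k-tB_kd_k$ that minimizes $c_k^TH_kc_k$. Thus $d_k^Tc_k=0$ and $c_1=0$, while $c_k=g_k$ at the end of a finite run. The next lemma shows that this part of the gradient is never amplified in the current metric.

**Lemma 2.2:** $\;c_{k+1}^TH_{k+1}c_{k+1}\le c_k^TH_kc_k+\rho_k(g_{k+1}^Ts_k)^2$.

**Proof:** Write $g_k=c_k+tB_ks_k$ and let $p=M_k^TB_ks_k$. Then $s_k^Tp=0$, $M_k^Tp=p$ and

$$H_{k+1}p=M_kH_kp=-\rho_k(s_k^TB_ks_k)w_k .$$

So $p$ is a multiple of $B_{k+1}d_{k+1}$, and $v=g_{k+1}-tp$ competes in the definition of $c_{k+1}$. Since $M_k^Tg_{k+1}=M_k^Tg_k=c_k+tp$, we have $M_k^Tv=c_k$. Also $s_k^Tv=s_k^Tg_{k+1}$. By (1.1b), $v^TH_{k+1}v$ equals the right side of the inequality. ∎

**Theorem 2.1:** Let $0<\alpha<1$ and $0<\sigma\le1/(2\kappa)$, and assume (1.4). Every run on a function in $\mathcal F(\mu,L)$ satisfies

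$$\Delta_\infty\le\frac{44}{\alpha^2}\,\kappa^2\sigma^2\ln\Big(\frac1{\kappa\sigma}\Big)\Delta_1 .$$

**Proof:** Scale so that $L=1$. Then $\rho_k\|y_k\|^2\le1$, so (2.1) gives $B_k\preceq kI$. Put $D_k=-g_k^Ts_k$. By (1.3), $s_k^Ty_k\ge D_k/2$ and $\sum D_k\le\Delta_1/\alpha$. Lemma 2.2 yields

$$\|c_k\|^2\le k\,c_k^TH_kc_k\le2k\sigma^2\Delta_1/\alpha.\tag{2.2}$$

Let $K=\lceil\kappa+8\kappa\alpha^{-1}\ln(1/(\kappa\sigma))\rceil$, which is at most $11\kappa\alpha^{-1}\ln(1/(\kappa\sigma))$. If $\|g_k\|\le2\|c_k\|$ for some $k\le K$, then $\Delta_k\le\kappa\|g_k\|^2/2\le2\kappa\|c_k\|^2$, and (2.2) proves the theorem.

Otherwise the run has at least $K$ steps. Put

$$u_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad q_k=u_k\frac{s_k^Ty_k}{s_k^TB_ks_k}.$$

For $k\le K$ we have $\|g_k\|^2/4\le\|g_k-c_k\|^2=\rho_kD_k^2q_k\le2D_kq_k$. Hence

$$\Delta_{k+1}\le\Delta_k\exp\big(-\alpha/(4\kappa q_k)\big).$$

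The function $\Psi(B)=\operatorname{tr}(B-I)-\ln\det B$ is nonnegative, and $\Psi(B_1)\le\kappa$. Since $\det B_{k+1}/\det B_k=q_k/u_k$,

$$\Psi(B_{k+1})-\Psi(B_k)\le1-u_k+\ln u_k-\ln q_k\le-\ln q_k .$$

Therefore $\sum_{k\le K}1/q_k\ge\sum_{k\le K}(1-\ln q_k)\ge K-\kappa$, and $\Delta_{K+1}\le\kappa^2\sigma^2\Delta_1$. ∎

This proof allows for slow progress, for linear growth of $B_k$, and for alignment of $c_k$ with the growing eigenvector. Our principal result is that all three can occur together.

**Theorem 2.2:** There are absolute constants $c_*>0$ and $\kappa_0$ with the following property. If $\kappa=L/\mu\ge\kappa_0$ and $0<\sigma\le1/(2\kappa)$, there are a function $f\in\mathcal F(\mu,L)$ of $O(\sqrt\kappa\ln(1/(\kappa\sigma)))$ variables and an infinite run on it, with $\alpha=1/6$, such that

$$\Delta_\infty\ge c_*\,\kappa^2\sigma^2\ln\Big(\frac1{\kappa\sigma}\Big)\Delta_1 .$$

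Every search after the first is exact, and no $w_k$ vanishes. The matrix $H_1$ satisfies (1.4) and $H_1\preceq\mu^{-1}I$, and it equals $L^{-1}I$ on a subspace of codimension six.

Two consequences follow.

1. By Lemma 2.1, any rule that preserves both invariance theorems and starts along $-H_1g_1$ must search the same lines on this example.

2. The example for $\sigma=1/(2\kappa)$ is admissible for all larger $\sigma$. So for fixed $\alpha\le1/6$, a tolerance of order $1/\kappa$ is necessary and sufficient to guarantee that the gap shrinks by a given large factor.

The proof occupies Sections 3 and 4.

## 3. A Model in Three Variables

A *frame* at step $k$ is a nonsingular matrix $P$ with $B_k=PP^T$, whose columns $p^0,p^1,\dots$ have a dual basis $z^0,z^1,\dots$ such that $d_k$ is a nonzero multiple of $z^0$. We call $p^0$ the *leading* column. The other columns are orthogonal to $d_k$ and may be permuted or rotated among themselves.

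**Lemma 3.1:** Let $s_k$ be parallel to $z^0$, and let $y_k=a_0p^0+a_1p^1$ with $a_1\neq0$ and $s_k^Ty_k>0$. Replace $p^0$ by $\pm\sqrt{\rho_k}\,y_k$ and make $p^1$ the leading column. The result is a frame at step $k+1$.

**Proof:** The term subtracted in (2.1) is $p^0p^{0T}$. Also $w_k=a_1(z^1-(a_1/a_0)z^0)$, which is nonzero and orthogonal to $y_k,p^2,p^3,\dots$. ∎

Let $\varphi=(1+\sqrt5)/2$. Define column vectors $\bar g_k,\bar s_k\in R^3$ for all integers $k$ by

$$S=\begin{pmatrix}1&0&0\\1&1&0\\0&0&-1\end{pmatrix},\qquad \bar g_{k+2}=S\bar g_k,\qquad \bar s_{k+2}=S^{-T}\bar s_k,$$

$$\bar g_0=(\varphi,0,1),\qquad \bar g_1=(\varphi^{-1},-\varphi^{-2},-\varphi),$$

$$4\bar s_0=(-3\varphi^{-1},2\varphi^{-1},-1),\qquad 4\bar s_1=(-1-3\varphi^{-1},2\varphi,\varphi^{-1}).$$

Put $\bar y_k=\bar g_{k+1}-\bar g_k$, so that $\bar y_0=(-1,-\varphi^{-2},-\varphi^2)$ and $\bar y_1=(1,2,\varphi^{-1})$. Substitution shows that

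$$\bar g_k=\theta_k\bar y_{k-3},\qquad \theta_k=\varphi\ \ (k\text{ even}),\qquad\theta_k=-\varphi^{-1}\ \ (k\text{ odd}).\tag{3.1}$$

It also gives the following values of $\bar g_{j+i}^T\bar s_j$.

| $i$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|---|---|
| $j$ even | $-\varphi^{-2}$ | $-1$ | $-1$ | $-1$ | $0$ | $0$ | $-\varphi^{-1}$ | $0$ |
| $j$ odd | $-\varphi^{2}$ | $-1$ | $-1$ | $-1$ | $0$ | $0$ | $\varphi$ | $0$ |

Hence $\bar P_k=[\bar y_{k-3},\bar y_{k-2},\bar y_{k-1}]$ has dual basis $-\theta_k\bar s_k,\ \bar s_{k-2},\ \bar s_{k-1}$. By Lemma 3.1, these are successive frames of a sequence of exact searches, which we call the *model*.

The *truncated model* stops at index 2. It replaces $\bar g_1$ by $\varphi^2\bar g_1$ and $\bar s_1$ by $\varphi^{-1}\bar s_0+\varphi^{-2}\bar s_1$. The new step has products $-1,-1,0$ with $\bar g_0,\varphi^2\bar g_1,\bar g_2$. So Lemma 3.1 still applies, and the searches are exact. These three gradients all have first coordinate $\varphi$. Thus both non-leading columns at index 2 have first coordinate zero.

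For data $(x_i,g_i,f_i)$ we write

$$E_{ij}=f_j-f_i-g_i^T(x_j-x_i).$$

Superscripts in parentheses denote coordinates.

**Lemma 3.2:** Give the points of either model the values $-2k/3$. Then $E_{ij}\ge1/4$ for $i\ne j$.

**Proof:** We have $(\bar g_{i+4}-\bar g_i)^T\bar s_j=2\bar g_i^{(1)}\bar s_j^{(2)}>0$. In the model,

$$E_{ij}=\sum_{l=i}^{j-1}\big(-\bar g_i^T\bar s_l-\tfrac23\big)\quad(j>i),\qquad E_{ij}=\sum_{l=j}^{i-1}\big(\bar g_i^T\bar s_l+\tfrac23\big)\quad(j<i).$$

Read outward from $i$, the terms are bounded below by the periodic repetitions of $(\frac13,\frac13,\frac13,\varphi^{-2}-\frac23)$ and $(\frac23,\frac23,\frac23-\varphi^{-1},\frac23)$ respectively. So $E_{ij}\ge1/3$.

Truncation affects three cases. For $i=1>j$, the pattern becomes $(\frac23,\frac23,\frac23-\varphi,\frac23)$, whose partial sums exceed $1/3$. For $i\le0$ and $j=2$, the last term is at least $\varphi^{-3}+\varphi^{-2}-\frac23>-\frac1{12}$. Finally, $E_{12}=1/3$. ∎

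We next show that the model can be steered. Select four columns $p^0,\dots,p^3$ of a frame. Suppose $g=ap^0+bp^3+g'$, where $a\ne0$ and $g'$ is a combination of the unselected columns. To rotate a pair $(p,p')$ by $\psi$ is to replace it by $(p\cos\psi+p'\sin\psi,\ p'\cos\psi-p\sin\psi)$.

A *move* with parameters $(r,\tau,\psi,\psi')$, where $r\tau\neq0$, rotates $(p^1,p^2)$ by $\psi$, then rotates $(p^1,p^3)$ by $\psi'$, and then prescribes

$$s=-a\tau^{-2}z^0,\qquad y=a(rp^1-p^0).$$

This is a descent step with $(g+y)^Ts=0$. By Lemma 3.1 the new columns and coefficients are

$$\big(p^1,\ p^2,\ \tau(rp^1-p^0),\ p^3\big),\qquad a^+=ra+b\sin\psi',\qquad b^+=b\cos\psi' .\tag{3.2}$$

The *nominal* parameters $(\theta_{k+1}/\theta_k,\theta_k,0,0)$ reproduce step $k$ of the model.

Regard $R^3$ as a subspace of $R^4$, with coordinate vectors $e_i$. For an $n\times4$ matrix $F$ and $h>0$, the *state* $(F,h,b)$ means that the selected columns are those of $F\operatorname{diag}(\bar P_0,1)$ and that $g=F(h\bar g_0+be_4)+g'$.

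**Lemma 3.3:** There are an even integer $\ell>0$ and a number $\delta_0>0$ with the following property. Put $J=\operatorname{diag}(S^\ell,1)$, and suppose

$$\|T-J\|\le\delta,\qquad|h'/h-1|\le\delta,\qquad\delta\le\delta_0,\qquad|b|\le\delta_0h .$$

Then $2\ell$ moves, with parameters within $O(\delta)$ of the nominal ones, lead from $(F,h,b)$ to a state $(FT\operatorname{diag}(1,1,1,\omega),h',b')$. Here $\omega T_{44}=1+O(\delta^2)$ and $b'=b(1+O(\delta^2))$.

**Proof:** A block of $2\ell$ moves leads to a state $(F\tilde T,\tilde h,b')$. The quantities $\tilde T$ and $\tilde h/h$ are smooth functions of the parameters and of $b/h$. At the nominal parameters they equal $J$ and $1$, whatever $b/h$ is.

Take $b=0$ and write their first variations as $(ZJ,\lambda)$. Varying $\ln|\tau|$ or $\ln|r|$ at move $k$, or $\psi$ or $\psi'$ at move $k+2$, gives respectively

$$(Z,\lambda)=(\bar y_k\bar s_k^T,0),\quad(\bar g_{k+1}\bar s_k^T,1),\quad(\bar y_{k+1}\bar s_k^T-\bar y_k\bar s_{k+1}^T,0),\quad(e_4\bar s_k^T-\bar y_ke_4^T,0).$$

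Indeed, the dual bases above express each change of frame as a multiplication on the left, and the later moves multiply on the right.

We claim that these pairs, for $k\ge0$, span the space defined by $Z_{44}=0$. A linear functional on that space which annihilates them consists of $Q\in R^{3\times3}$, $u,u'\in R^3$ and $q\in R$ with

$$\bar s_k^TQ\bar y_k=0,\qquad \bar s_k^TQ\bar y_{k+1}=\bar s_{k+1}^TQ\bar y_k,\tag{3.3a}$$

$$\bar s_k^Tu=\bar y_k^Tu',\tag{3.3b}$$

and $q=-\bar s_k^TQ\bar g_{k+1}$. We use the eigenvector argument of Hautus, 1969. The solution space of (3.3a) is invariant under $Q\mapsto S^{-1}QS$, whose eigenvalues are $\pm1$. If this space is nonzero, it contains an eigenvector.

For eigenvalue $1$ we have $Q=q_1I+q_2e_2e_1^T+q_3e_3e_3^T$. The first equation for $k=0,1$ and the second for $k=0$ read

$$4q_1-2\varphi^{-1}q_2+\varphi^2q_3=0,\qquad4q_1+2\varphi q_2+\varphi^{-2}q_3=0,$$

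$$\varphi^{-1}(2q_2-q_3)=-\varphi(2q_2+q_3).$$

The first two give $q_3=2q_2$, and the third gives $q_2=0$. So $Q=0$.

For eigenvalue $-1$ we have $Q=q_4e_2e_3^T+q_5e_3e_1^T$. The first equation gives $q_5=2\varphi q_4$ for $k=0$ and $q_5=-2\varphi q_4$ for $k=1$. Again $Q=0$. Thus (3.3a) has only the zero solution, and $q=0$.

The solution space of (3.3b) is invariant under $(u,u')\mapsto(S^{-1}u,S^Tu')$. An eigenvector has the form $(ae_2,a'e_1)$ or $(ae_3,a'e_3)$. The equations for $k=0,1$ exclude the first form because $(\varphi^{-1},\varphi)$ and $(-1,1)$ are independent. They exclude the second because $(-1,\varphi^{-1})$ and $(-\varphi^2,\varphi^{-1})$ are independent. This proves the claim.

Choose an even $\ell$ so large that the first $2\ell$ moves supply a spanning set. By the implicit function theorem, with $b/h$ as a parameter, an $O(\delta)$ change of the parameters makes $\tilde h=h'$ and makes $\tilde T$ agree with $T$ up to scaling of the last column. The first variation of $\tilde T_{44}$ vanishes, so $\omega T_{44}=\tilde T_{44}=1+O(\delta^2)$. The statement about $b'$ follows from (3.2). ∎

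## 4. Construction of the Example

Theorem 4 of Taylor, Hendrickx and Glineur, 2017, states that finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of a function in $\mathcal F(\mu,L)$ exactly when, for all $i,j$,

$$2(1-\kappa^{-1})E_{ij}\ge L^{-1}\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-2\kappa^{-1}(g_i-g_j)^T(x_i-x_j).\tag{4.1}$$

The last inner product equals $E_{ij}+E_{ji}$. So for $\kappa\ge2$ it suffices to have

$$E_{ij}\ge L^{-1}\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2.\tag{4.2}$$

This also suffices for countably many triples, by the Arzelà–Ascoli theorem applied to the gradients of interpolants of finite subsets.

**Proof of Theorem 2.2:** By scaling we may take $L=2000$. We choose absolute constants in this order: $\gamma$ small, $A$ large, $C_1$ large, and $\kappa_0$ large. The constants in $O(\cdot)$ do not depend on these choices or on $\sigma$. Define $\varepsilon$ and $\Lambda>1$ by

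$$\kappa=C_1\varepsilon^{-2},\qquad\sigma=\varepsilon^2e^{-\Lambda}\Lambda^{-1/2}.\tag{4.3}$$

Thus $\varepsilon$ is as small as we please. Put

$$h_k=e^{-\varepsilon^2k},\qquad R=\sqrt5/(2\varepsilon^2).$$

We number the iterates from $-1$, but continue to call the initial matrix and gap $H_1$ and $\Delta_1$. The space is an orthogonal sum $V_1\oplus V_2\oplus V_3$, where $V_2$ and $V_3$ are copies of the complex plane with its real inner product.

*Step 1: two curves.* Let $v_1,v_2,\dots$ be an orthonormal basis of $V_1$, with as many elements as are needed below. Join $v_1,v_2,v_3,\dots$ in order by quarter circles. Round every corner in the same way, close to its vertex $v_j$ and within the unit sphere of $\operatorname{span}(v_{j-1},v_j,v_{j+1})$. This gives a smooth simple curve $X(t)$ of unit speed, which we start at the middle of the first arc. Its derivatives of each order are bounded. By repetition and compactness,

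$$\|X(t)-X(t')\|\ge c_0\min(|t-t'|,1)\tag{4.4}$$

for an absolute $c_0>0$.

Around each corner, complete $X,X'$ to an orthonormal basis $X,X',\nu$ of its three-dimensional space. Then $X''=-X+\chi\nu$ and $\nu'=-\chi X'$, where $\chi=0$ on the unrounded arcs. Put $W=\nu+\chi X$, so that $W'=\chi'X$. The basis $X,\varepsilon X',W$ has dual basis $-X'',X'/\varepsilon,\nu$.

In $V_2$ take the spiral $Y(u)=u^{1+\mathrm i}$, $u\ge1$, and put $v_0=Y(1)$. We have $\|Y\|=u$, $\|Y'\|=\sqrt2$ and $\|Y''\|\le\sqrt2$. The angle between $Y'$ and $Y$ is $\pi/4$, so their dual basis is bounded.

*Step 2: the main phase.* The steps are grouped in cycles of $4\ell$. Cycle $j$ starts at $k=4\ell j$, with $t=\varepsilon k/2$. The first start of a cycle at or after the middle of an arc is called an *exchange index*. Let $K=4\ell N$ be the first exchange index with $\varepsilon^2K\ge\Lambda$. Let $U$ be the largest integer power of $e^{2\pi}$ with $U^2\le\gamma N$, and put $\eta=(U-1)/N$. For small $\gamma$, and then small $\varepsilon$,

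$$\tfrac12e^{-\Lambda}\le h_K\le e^{-\Lambda},\qquad N\eta^2\le\gamma,\qquad\eta\le\varepsilon\Lambda^{-1/2},\qquad\tfrac12e^{-4\pi}\gamma\le\eta U\le\gamma.\tag{4.5}$$

At the start of cycle $j$, with $u=1+j\eta$, the frame will consist of:

- the three columns of $[X,\varepsilon X',Y']\bar P_0$, the first of them leading;
- an *error column* $\omega Y$;
- a *steering column* $\omega'\sqrt L\,W$;
- multiples of the $v_i$, $i\ge1$, outside the current three-dimensional space;
- the vectors $\xi$ and $\xi\zeta$ of $V_3$, where $\xi=e^{\mathrm i(3-\pi)/2}$ and $\zeta=1+e^{3\mathrm i}$.

The gradient will be

$$g_k=h_k[X,\varepsilon X',Y']\bar g_0+b\,\omega Y.$$

Initially $x_0=RX(0)$, $\omega=\omega'=1$ and $b=b_0=\eta h_K$. The steering column is $\sqrt L\,v_3$, and the unused columns in $V_1$ are $\sqrt L\,v_i$, $i\ge4$.

Each cycle applies Lemma 3.3 twice. The first block selects the error column, keeps $h$ fixed, and has

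$$F=[X,\varepsilon X',Y'(u),\omega Y(u)],\qquad FT=[X+\ell\varepsilon X',\varepsilon X',Y'(u+\eta),\omega Y(u+\eta)].$$

While $\omega\in[\frac12,2]$, Taylor's formula gives $T=J+O(\eta)$ and $T_{44}=1+O(\eta^2)$. So $\omega$ and $b$ change by factors $1+O(\eta^2)$. By (4.5) and (3.2), a small $\gamma$ keeps $\omega\in[\frac12,2]$ and $b\in[b_0/2,b_0]$ through all $N$ cycles. In particular $b=O(\eta h_k)$, as the lemma requires.

The second block selects the steering column, on which the gradient has coefficient zero. It changes $h_k$ to $h_{k+4\ell}$. Its matrix $F$ is $[X+\ell\varepsilon X',\varepsilon X',Y',\omega'\sqrt LW]$ at $t$, and $FT$ is $[X,\varepsilon X',Y',\omega'\sqrt LW]$ at $t+2\ell\varepsilon$. The dual basis of Step 1 gives $T=J+O(\varepsilon)$ and

$$T_{44}=\nu(t)^TW(t+2\ell\varepsilon)=1+O(\varepsilon^2).$$

At an exchange index on the arc from $v_i$ to $v_{i+1}$, $i\ge2$, the steering column is a multiple of $v_{i-1}$. We retire it and use $\sqrt L\,v_{i+2}$ instead, with $\nu=v_{i+2}$. Each steering column serves for $O(1/\varepsilon)$ cycles, so $\omega'=1+O(\varepsilon)$ throughout.

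This defines the steps up to index $K$. There the error term of the gradient is $c=b\omega Y(U)$, a positive multiple of $v_0$. By (4.5),

$$\tfrac18e^{-4\pi}\gamma h_K\le\|c\|\le2\gamma h_K.\tag{4.6}$$

We continue with the last two steps of the truncated model, scaled by $h_K$, in the frame at index $K$. Below, barred quantities refer to the truncated model shifted to end at $K+2$. Assign the values

$$f_k=h_k^2/(3\varepsilon^2),\qquad0\le k\le K+2.$$

*Step 3: estimates in the main phase.* Set $t_0=0$, $t_{k+1}=t_k+2\varepsilon\bar s_k^{(2)}/\sqrt5$ and $X_k=X(t_k)$. Then $t_k=\varepsilon k/2$ for even $k\le K$.

All move parameters are within $O(\varepsilon)$ of nominal. The coefficient of the error column in $g_k$, taken in the frame at the start of its block, is $O(\eta h_k)$. That column has length at most $2U$, so it contributes $O(\gamma h_k)$. Since $\varphi^2+2\varphi^6<49$, we get $\|g_k\|\le7h_k$.

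Let $\Pi$ be the projection onto $V_1$. The bases and dual bases of Step 1 give

$$\Pi g_k=h_k\bar g_k^{(1)}X_k+O(\varepsilon h_k),\tag{4.7a}$$

$$s_k=h_k\bar s_k^{(2)}X'(t_k)/\varepsilon+O(h_k)=R(h_{k+1}X_{k+1}-h_kX_k)+O(h_k).\tag{4.7b}$$

For distinct $i,j\in[0,K+2]$, put $h=\max(h_i,h_j)$ and $m=\min(|i-j|,1/\varepsilon)$. Summing the two forms of (4.7b) gives

$$\|x_j-x_i\|=O(hm/\varepsilon).\tag{4.8}$$

The numbers $\bar s_k^{(3)}$ sum to zero over a block, so a block moves the $V_2$ component of $x_k$ by $O(\varepsilon h_k)$. Hence the $V_2$ component of $x_j-x_i$ is $O(hm)$.

By (4.7),

$$(\Pi g_i)^Ts_l=\bar g_i^{(1)}Rh_iX_i^T(h_{l+1}X_{l+1}-h_lX_l)+O(h_ih_l).$$

The error vanishes unless $|i-l|=O(1/\varepsilon)$, since otherwise the two indices involve disjoint sets of basis vectors of $V_1$. Summing over $l$ and adding the $V_2$ part, we obtain

$$g_i^T(x_j-x_i)=\bar g_i^{(1)}Rh_i(h_jX_i^TX_j-h_i)+O(h^2m).\tag{4.9}$$

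Note that $\bar g_i^{(1)}R\ge\sqrt5/(2\varphi\varepsilon^2)>2/(3\varepsilon^2)$. If $X_i^TX_j=0$, it follows that

$$E_{ij}\ge(h_i^2+h_j^2)/(3\varepsilon^2)-O(h^2/\varepsilon).$$

Otherwise $|i-j|=O(1/\varepsilon)$ and $h_j=h_i(1+O(\varepsilon^2m))$, so

$$E_{ij}=\tfrac12\bar g_i^{(1)}Rh_i^2\|X_i-X_j\|^2+O(h^2m).$$

By (4.4), both cases give $E_{ij}\ge h^2(c'm^2-O(m))$ for an absolute $c'>0$.

It remains to treat $|i-j|$ below an absolute bound. The products $g_i^Ts_l$ then depend only on the coefficients $a,b$ and on the parameters of boundedly many moves. Hence $g_i^Ts_l=h^2(\bar g_i^T\bar s_l+O(\varepsilon))$. Also $f_l-f_{l+1}=h^2(\frac23+O(\varepsilon))$. Lemma 3.2 gives $E_{ij}\ge h^2/5$. Thus for all these pairs, near or far,

$$E_{ij}\ge h^2\max(1/5,\ c''m^2)\tag{4.10}$$

with an absolute $c''>0$.

Now $\|g_i-g_j\|^2/L\le196h^2/2000<E_{ij}/2$. Since $\mu=L\varepsilon^2/C_1$, (4.8) gives $\mu\|x_i-x_j\|^2<E_{ij}/2$ for large $C_1$. So (4.2) holds strictly.

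*Step 4: a long step and the minimizer.* We have $\chi(t_K)=0$. By the last property of the truncated model, all non-leading columns at index $K+2$ are orthogonal to $X_K$. The next search is therefore along $X_K$. Define two more triples:

$$x_\circ=x_{K+2}-Rh_KX_K,\qquad g_\circ=c,\qquad f_\circ=0,$$

$$x_*=x_\circ-c/\varepsilon^2,\qquad g_*=0,\qquad f_*=-\|c\|^2/(2\varepsilon^2).$$

Let $0\le i\le K+2$. By (4.7a) and (4.9),

$$g_i^T(x_\circ-x_i)=-\bar g_i^{(1)}Rh_i^2+O(h_i^2/\varepsilon).$$

Since $c\in V_2$, we also have $c^T(x_i-x_\circ)=O(h_i^2/\varepsilon)$. So $E_{i\circ}$ and $E_{\circ i}$ are at least $h_i^2/(4\varepsilon^2)$. Moreover,

$$E_{i*}=E_{i\circ}+O(\gamma h_i^2/\varepsilon^2),\qquad E_{*i}\ge f_i,\qquad E_{\circ*}=E_{*\circ}=\|c\|^2/(2\varepsilon^2).$$

The distances from $x_i$ to $x_\circ$ and $x_*$ are $O(h_i/\varepsilon^2)$. Hence (4.2) holds strictly for all these pairs when $\gamma$ is small and $C_1$ is large.

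*Step 5: the inexact search.* Let $\Theta=A/\varepsilon$ and $\hat v=1-\mathrm i\in V_2$. The vector $\hat v$ is dual to the error column $v_0$ in the frame at index $0$. Put

$$x_{-1}=x_0+\Theta\hat v,\qquad g_{-1}=g_0+\Theta v_0,\qquad f_{-1}=\Theta^2/2.$$

Let $p^0$ be the leading column at index $0$. In that frame, replace $v_0$ by

$$g_{-1}/(\Theta+b_0)=v_0+\varphi p^0/(\Theta+b_0),$$

and make this the leading column. Call the result $P$, and set $H_1=(PP^T)^{-1}$. Then $H_1g_{-1}$ is a positive multiple of $\hat v$, and Lemma 3.1 leads to the prescribed frame at index $0$. By (4.3) and (4.5),

$$\frac{|g_0^Ts_{-1}|}{|g_{-1}^Ts_{-1}|}=\frac{b_0}{\Theta+b_0}\le\varepsilon\eta h_K\le\sigma .$$

The columns of $P$ are $\sqrt L\,v_i$, $i\ge3$, and six vectors orthogonal to these. Each of the six has length less than $4$, and their duals have length $O(1/\varepsilon)$. Hence $L^{-1}I\preceq H_1\preceq\mu^{-1}I$ for large $C_1$, and $\det(LH_1)\le\kappa^6\le e^\kappa$.

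For every other index $j$ defined so far, including $\circ$ and $*$, we have $\|x_j-x_{-1}\|=O(\varepsilon^{-2})$ and $\|g_j-g_{-1}\|^2\le2\Theta^2$. Also

$$E_{j,-1}=\tfrac12\Theta^2+O(\varepsilon^{-2}),\qquad E_{-1,j}=\tfrac12\Theta^2-\Theta v_0^T(x_j-x_0)+O(\varepsilon^{-2}).$$

By Step 3, $v_0^T(x_j-x_0)\le O(1/\varepsilon)$. This includes $j=*$ because $c$ is a positive multiple of $v_0$. So both quantities exceed $\Theta^2/4$ for large $A$, and (4.2) again holds strictly.

*Step 6: an infinite tail.* A run that reached $x_\circ$ with gradient $c$ would stop there. We therefore replace that triple by a sequence. For small $\delta>0$ and $v\in V_3$, put $\iota(v)=v+\delta(\xi^Tv)X_K/(\varphi h_K)$. For $j\ge0$ define

$$x_{K+3+j}=x_\circ+\delta\,\iota(\zeta^j-1),\qquad g_{K+3+j}=c+\delta\xi\zeta^j,\qquad f_{K+3+j}=\tfrac12\delta^2|\zeta|^{2j}.$$

The long step is exact, and by Lemma 3.1 it makes $\xi$ the leading column. The plane $\iota(V_3)$ is orthogonal to $c$ and to every column of the new frame except $\xi$ and $\xi\zeta$. Now $\zeta-1=e^{3\mathrm i}$ is orthogonal to $\xi\zeta$, and $\zeta^2=|\zeta|^2(\zeta-1)$. By induction, Lemma 3.1 applies at every later step, the two columns in $V_3$ being parallel to $\xi\zeta^j$ and $\xi\zeta^{j+1}$. These searches are exact, with $g^Ts=-\delta^2|\zeta|^{2j}\sin(3/2)$.

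We have $|\zeta|<0.15$ and $|\xi-1|<0.08$. So the tail points with exponents $i$ and $j$ satisfy

$$E=\delta^2\Big[\tfrac12|\zeta^j-\zeta^i|^2-\big((\xi-1)\zeta^i\big)^T(\zeta^j-\zeta^i)\Big]\ge\tfrac14\delta^2|\zeta^j-\zeta^i|^2 .$$

This implies (4.2) within the tail once $\|\iota\|\le2$. As $\delta\to0$, the tail triples tend uniformly to $(x_\circ,c,0)$. The strict inequalities with the finitely many other triples therefore persist for small $\delta$.

*Step 7: conclusion.* By (4.2), some $f\in\mathcal F(\mu,L)$ interpolates the data, and its minimizer is $x_*$. Lemma 3.1 shows that the steps follow (1.2) and that no direction vanishes. Every step after the first has $g_{k+1}^Ts_k=0$, so it minimizes $f$ on its line.

The ratio $(f_k-f_{k+1})/|g_k^Ts_k|$ exceeds $1/3$ at the first step and in the tail, and it is $2/3+O(\varepsilon)$ in the main phase. At the long step it is as close as we please to $2/(3\sqrt5\varphi)>0.18$. So (1.3a) holds with $\alpha=1/6$.

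Finally, $\Delta_\infty=\|c\|^2/(2\varepsilon^2)$ and $\Delta_1\le A^2/\varepsilon^2$. By (4.5) and (4.6), their ratio is at least an absolute positive multiple of

$$e^{-2\Lambda}=C_1^{-2}\kappa^2\sigma^2\Lambda .$$

By (4.3), $\Lambda+\frac12\ln\Lambda=\ln(C_1/(\kappa\sigma))$. So $\Lambda$ lies between two absolute positive multiples of $\ln(1/(\kappa\sigma))$. The curve uses $O(\varepsilon K)=O(\Lambda/\varepsilon)$ basis vectors, which gives the stated dimension. ∎

## 5. Comparison with Quadratic Functions

On a strictly convex quadratic, rescaling $s_k$ rescales $y_k$ by the same factor. The directions (1.2) are then independent of the step lengths, up to scale. They are therefore the conjugate gradient directions in the metric $H_1$; see Nazareth, 1979, 1982. The initial error is a combination of these conjugate directions with nonzero coefficients, and each search multiplies one coefficient by a number of modulus at most $\sigma$. Hence $\Delta_\infty\le\sigma^2\Delta_1$. Theorems 2.1 and 2.2 show that passing to general functions in $\mathcal F(\mu,L)$ costs a factor of exact order $\kappa^2\ln(1/(\kappa\sigma))$.

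The sharp power of $\kappa$ refers to runs that satisfy (1.3a) with a fixed $\alpha$. When $\sigma<\alpha$, such steps need not exist on every function. If only (1.3b) is imposed, with $\sigma\le1/(2\kappa)$, then (4.1) gives $E_{k+1,k}\ge s_k^Ty_k/(1+\sqrt\kappa)$, as in Lemma 3 of Jin, Jiang and Mokhtari, 2024. This implies (1.3a) with $\alpha=1/(4\sqrt\kappa)$. The order $\sigma^2\ln(1/\sigma)$ as $\sigma\to0$ thus remains exact for each fixed $\kappa\ge\kappa_0$, while our bounds place the power of $\kappa$ between 2 and 3. We have not determined that power, or the worst case in a fixed dimension.
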